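# Set-based State Estimation for Unknown Dynamical Systems without Noise Inflation: Sharp Probabilistic Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing certificates for state sets learned from noisy input-output trajectories enlarge an output tube by a noise set. The noise is thus counted twice, and the certified diameter never falls below the noise level. We extend the certificate of Pantazis and Chong (2026) to tubes that are enlarged by less, or even shrunk, at the price of an explicit factor in the violation bound. For bounded noise, the diameter bound can then approach the noise-free optimum. We prove that under output feedback no method can improve this factor in the worst case, even with unlimited data. When the noise has a known bounded law and is not fed back, we remove the factor, provided the noise is uniform or the state domain is bounded. The exclusion probability of the whole hidden trajectory is then certified up to an arbitrarily small margin, at a sample overhead that does not depend on the horizon. For uniform noise, the exponent of the sample size is optimal.

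## 1. Introduction

A set-based estimator returns a region that should contain the state of a dynamical system. Classical constructions propagate such regions through a model (Bertsekas and Rhodes, 1971). Without a model, they can be fitted to sampled states and certified by scenario optimization (Devonport and Arcak, 2020). If only noisy outputs are recorded, the event to be certified is never observed, and a guarantee on outputs has to be converted into one on states.

Pantazis and Chong (2026, Theorem 7) make this conversion by adding a noise set to a learned output tube and adding the two violation levels. Huang et al. (2026, Theorem 2) proceed similarly with conformal calibration. The generic scenario bound used for the outputs is tight (Paccagnan and Tirlea, 2026). The conversion, however, adds noise to a tube that already contains it, and more data do not reduce this loss.

Several static results suggest that the loss is avoidable. Guille-Escuret and Ndiaye (2024, Proposition 2.3) show that an interval for a scalar label with median-zero noise covers the clean label with at most twice the error probability. Brunel et al. (2021) subtract the noise radius when estimating a convex support. In lossy population recovery, the probability of a binary string is estimated from randomly erased copies with a dimension-free sample size (Moitra and Saks, 2013; Polyanskiy et al., 2017; De et al., 2020). These results do not treat feedback, or the exit probability of a real-valued trajectory. We make three contributions.

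1. We certify a continuum of tighter state sets with the same program, data and confidence as Pantazis and Chong. Their theorem is one endpoint of ours (Theorem 5). For uniform noise, the diameter bound exceeds that of the best noise-free enclosing tube by only $O(1/N)$ (Corollary 6).
2. For bounded noise that is not fed back, we bound the true violation probability from both sides (Theorem 9). The certificate needs no state measurements, calibration set, or smoothness of the state law. Its sample overhead is independent of the horizon and of the number of sensors.
3. We prove matching limits. Under feedback, the factor in Theorem 5 is optimal for bounded noise. For Gaussian noise, that theorem halves the excess width, which is also optimal (Theorem 10). Theorem 9 has the optimal sample exponent for uniform noise, and has no horizon-free analogue for noise with an everywhere positive density (Proposition 11).

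*Notation:* Let $\mathcal T:=\{0,\dots,T\}$, $\mathcal N:=\{1,\dots,N\}$ and $m:=(T+1)n_y$. We write $x_{a:b}$ for $(x(a),\dots,x(b))$, $C_i$ for row $i$ of $C$, and $e_i$ for a standard basis vector. Absolute values, inequalities and the subtraction of a scalar act componentwise on vectors. We set $\operatorname{diam}\emptyset:=0$.

## 2. Problem Formulation

We study the system
$$x(k+1)=f(x(k),u(k),w(k)),\qquad y(k)=Cx(k)+v(k).\tag{1}$$
The state lies in a known Borel set $\mathcal X\subseteq\mathbb R^{n_x}$, and $y(k)\in\mathbb R^{n_y}$. The Borel map $f$ is unknown. Inputs are open-loop or generated by a causal Borel policy. We write $\mathbb P$ for the law of one experiment, which reveals only $\zeta=(u_{0:T-1},y_{0:T})$.

**Assumption 1.** The matrix $C$ is known and has rank $n_x$. The data $D_N=(\zeta^{(1)},\dots,\zeta^{(N)})$ and the test trajectory come from independent experiments with law $\mathbb P$. The solution maps of program (3) below are Borel measurable. □

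Noise sets $\mathcal V_k$ may be built measurably from auxiliary data $D_v$. Let $D:=(D_N,D_v)$ and $\mathbb V_v:=\mathbb P\{\exists k:v(k)\notin\mathcal V_k\}$.

**Assumption 2.** With probability at least $1-\beta_v$ over $D_v$, we have $\mathbb V_v\le\epsilon_v$, where $\epsilon_v=\epsilon_v(D_v,\beta_v)$ is known. □

These are the assumptions of Pantazis and Chong, except that we do not require $\mathcal V_k$ to be compact. The choice $\mathcal V_k=\mathbb R^{n_y}$ with $\epsilon_v=\beta_v=0$ is therefore always available.

## 3. Characterizing state sets with offsets

Given Borel features $\phi_k$ and $\psi_k\ge0$ of $u_{0:k-1}$, the output box at time $k$ has center and half-width
$$c_k=A_k\phi_k+b_k,\qquad a_k=a_k^0+\Gamma_k\psi_k.$$
The parameter $\theta\in\Theta$ collects all $(A_k,b_k,a_k^0,\Gamma_k)$, subject to $a_k^0\ge 0$ and $\Gamma_k\ge0$. With $C^\dagger:=(C^\top C)^{-1}C^\top$, put
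$$\omega_i:=\|C^\dagger e_i\|_2,\qquad d_k(u;\theta):=2\sum_i\omega_ia_{k,i},\qquad \Omega:=2(T+1)\sum_i\omega_i.$$
Pantazis and Chong use the set
$$\widehat{\mathcal X}_k:=\{x\in\mathcal X:\exists v\in\mathcal V_k,\ |Cx+v-c_k|\le a_k\}.$$
Its diameter bound contains the term $b_{v,k}:=\sup_{v,v'\in\mathcal V_k}\|C^\dagger(v-v')\|_2$.

For an *offset* $\delta=(\delta_{k,i})\in(-\infty,+\infty]^m$, we define
$$\mathcal B_k^\delta:=\{x\in\mathcal X:|Cx-c_k|\le a_k+\delta_k\},\qquad \widehat{\mathcal X}^\delta_k:=\widehat{\mathcal X}_k\cap\mathcal B^\delta_k.\tag{2}$$
Negative offsets shrink the output box.

**Proposition 1.** If $\widehat{\mathcal X}_k^\delta\neq\emptyset$, then $\operatorname{diam}\widehat{\mathcal X}_k^\delta\le d_k+\min\{b_{v,k},\,2\sum_i\omega_i\delta_{k,i}\}$.

*Proof.* Take $x,x'$ in the set, with witnesses $v,v'\in\mathcal V_k$. Since $C^\dagger C=I$,
$$\|x-x'\|_2\le\sum_i\omega_i|C_i(x-x')|\le d_k+2\sum_i\omega_i\delta_{k,i}.$$
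Also $|(Cx+v)-(Cx'+v')|\le2a_k$, which gives $\|x-x'\|_2\le d_k+\|C^\dagger(v-v')\|_2$. ∎

A *decision* $z=(\theta,\tau)\in\mathbb R^{n_z}$ consists of a parameter and thresholds $\tau_k\ge0$. Its output risk and its state risk are
$$\widetilde{\mathbb V}(z):=\mathbb P\{\exists k:\ |y(k)-c_k|\not\le a_k\ \text{ or }\ d_k>\tau_k\},$$
$$R(z,\delta):=\mathbb P\{\exists k:\ x(k)\notin\mathcal B_k^\delta\ \text{ or }\ d_k>\tau_k\}.$$

## 4. The Scenario Program with Relaxation

We retain the linear program of Pantazis and Chong, with penalty $\rho>0$:
$$\begin{aligned}\min_{\theta\in\Theta,\ \tau\ge0,\ \xi\ge0}\quad&\sum_k\tau_k+\rho\sum_j\xi_j\\ \text{subject to}\quad&|y_i^{(j)}(k)-c_{k,i}(u^{(j)};\theta)|\le a_{k,i}(u^{(j)};\theta)+\xi_j,\\&d_k(u^{(j)};\theta)\le\tau_k\qquad\text{for all }j,k,i.\end{aligned}\tag{3}$$
Ties are resolved by the least Euclidean norm of $(\theta,\tau,\xi)$. Let $z_I$ be the decision obtained from the samples in $I\subseteq\mathcal N$, and let $z_N=(\theta^\star,\tau^\star)$ be the one obtained from all samples. Put $I_+:=\{j:\xi_j^\star>0\}$. We call $I$ *reconstructing* if $I_+\subseteq I$ and $z_I=z_N$. The complexity $s_N$ is the least size of a reconstructing set.

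The following Carathéodory-type bound does not grow with $N$.

**Lemma 2.** It holds that $s_N\le n_z+\Omega/\rho$.

*Proof.* For all small $\varepsilon>0$, the least-norm solution of a solvable linear program is the unique minimizer of its cost plus $\varepsilon\|\cdot\|_2^2$ (Mangasarian and Meyer, 1979). Take $\varepsilon$ small enough for every subset of the samples, and take KKT multipliers of the perturbed full program.

In the stationarity equation for $z$, sample $j$ contributes $\mu_j\gamma_j+t_j\gamma_j'$ with $t_j=1$. Here $\mu_j$ is the total multiplier of its inclusion constraints, and $\gamma_j$ is a convex combination of the gradients of the active ones. The vector $\gamma'_j$ is a nonnegative combination of the gradients of its active diameter constraints. Terms $\mu_j\gamma_j$ with $\mu_j=0$ are omitted. Stationarity in $\xi_j$ requires $\mu_j\le\rho$ for $j\notin I_+$, and $\mu_j=\rho+2\varepsilon\xi_j^\star$ for $j\in I_+$.

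Keep $\mu_j$ fixed on $I_+$. Vary the other $\mu_j$ in $[0,\rho]$ and all $t_j$ in $[0,\infty)$, subject to the $n_z$ equations that preserve the total contribution. Every point of this polyhedron gives valid multipliers. Choose a vertex, so that at most $n_z$ variables lie strictly between their bounds.

Let $\bar e$ be the direction that raises each $a^0_{k,i}$ by $1$ and each $\tau_k$ by $2\sum_i\omega_i$. It respects the sign constraints, and $\langle\gamma_j,\bar e\rangle=-1$, $\langle\gamma_j',\bar e\rangle=0$. Stationarity along $\bar e$ gives
$$\sum_j\mu_j\le\Omega+2\varepsilon\langle z_N,\bar e\rangle.$$
For small $\varepsilon$, at most $\lfloor\Omega/\rho\rfloor$ indices therefore have $\mu_j\ge\rho$.

The set $I:=\{j:(\mu_j,t_j)\ne0\}$ contains $I_+$ and has at most $n_z+\Omega/\rho$ elements. The KKT conditions remain valid when the other samples are deleted, so $z_I=z_N$. ∎

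## 5. Probabilistic Certificates without Noise Inflation

From now on $\widehat{\mathcal X}_k^\delta$ is evaluated at $\theta^\star$. Define
$$B_k^\delta:=\tau_k^\star+\min\Big\{b_{v,k},\,2\sum_i\omega_i\delta_{k,i}\Big\},$$
$$\mathbb V^\delta_{\rm cs}(D):=\mathbb P\{\exists k:\ x(k)\notin\widehat{\mathcal X}_k^\delta\ \text{ or }\ \operatorname{diam}\widehat{\mathcal X}_k^\delta>B_k^\delta\}.$$

For $s<N$, let $\overline\epsilon_N(s,\beta):=1-t$, where $t$ is the root in $(0,1)$ of
$$\binom Nst^{N-s}=\frac\beta N\sum_{n=s}^{N-1}\binom nst^{n-s},$$
and let $\overline\epsilon_N(N,\beta):=1$. For fixed $s$ and $\beta$, we have $\overline\epsilon_N(s,\beta)=O(1/N)$ (Campi and Garatti, 2023, Proposition 8). We use the following known output certificate.

**Proposition 3** (Pantazis and Chong, 2026, Proposition 5, based on Garatti and Campi, 2025). Under Assumption 1, let $\widehat s_N$ be a measurable integer with $s_N\le\widehat s_N\le N$. Then $\widetilde{\mathbb V}(z_N)\le\overline\epsilon_N(\widehat s_N,\beta)$ with probability at least $1-\beta$.

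### 5.1. Certification under arbitrary feedback

Let $\mathcal F_k:=\sigma(x_{0:k},u_{0:k-1})$. Let $\kappa(\delta)$ be the largest number in $[0,1]$ such that, for all $k,i$ and both signs,
$$\mathbb P\{\pm v_i(k)\ge-\delta_{k,i}\mid\mathcal F_k\}\ge\kappa(\delta)\quad\text{almost surely}.\tag{4}$$
In applications, any known lower bound can replace it. If $v(k)$ is independent of $\mathcal F_k$, then $\kappa(\delta)$ is determined by the scalar noise marginals. This covers white sensor noise, independent of $(x(0),w)$, under any causal feedback and with any dependence between sensors.

The next proof uses the first-passage idea behind the Lévy and Ottaviani inequalities. Its single-step scalar case with $\delta=0$ is the bound of Guille-Escuret and Ndiaye (2024).

**Proposition 4.** Let $F$ and $G$ be the events defining $\widetilde{\mathbb V}(z)$ and $R(z,\delta)$. If $\kappa(\delta)>0$, then
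$$R(z,\delta)\le\mathbb P(F\cup G)\le\widetilde{\mathbb V}(z)/\kappa(\delta).$$

*Proof.* Write $\kappa=\kappa(\delta)$. Let $G_k\in\mathcal F_k$ be the event that the condition defining $G$ first occurs at time $k$. The part of $G_k$ on which $d_k>\tau_k$ lies in $F$. Split the rest into $\mathcal F_k$-measurable pieces, on each of which a fixed index and sign satisfy
$$\pm(C_ix(k)-c_{k,i})>a_{k,i}+\delta_{k,i}.$$
On such a piece, $\pm v_i(k)\ge-\delta_{k,i}$ implies $\pm(y_i(k)-c_{k,i})>a_{k,i}$, so $F$ occurs. By (4), $\mathbb P(F\cap G_k)\ge\kappa\mathbb P(G_k)$. Summing over the disjoint events $G_k$ gives
$$\mathbb P(F)\ge\kappa\mathbb P(G)+\mathbb P(F\setminus G)\ge\kappa\mathbb P(F\cup G).\qquad∎$$

**Theorem 5.** Let Assumptions 1 and 2 hold, let $\beta_y\in(0,1-\beta_v)$, and let $\widehat s_N$ be as in Proposition 3. With probability at least $1-\beta_y-\beta_v$ over $D$, simultaneously for all offsets with $\kappa(\delta)>0$,
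$$\mathbb V_{\rm cs}^\delta(D)\le\frac{\overline\epsilon_N(\widehat s_N,\beta_y)}{\kappa(\delta)}+\epsilon_v.\tag{5}$$

*Proof.* Fix $D$ and take $z=z_N$. Suppose that neither $F$ nor $G$ occurs, and that $v(k)\in\mathcal V_k$ for all $k$. Then $x(k)\in\widehat{\mathcal X}^\delta_k$, and Proposition 1 bounds the diameter by $B_k^\delta$. Proposition 4 thus gives $\mathbb V_{\rm cs}^\delta\le\widetilde{\mathbb V}(z_N)/\kappa(\delta)+\mathbb V_v$ for every such $\delta$. Apply Proposition 3 and Assumption 2. ∎

Since (5) is simultaneous, $\delta$ may be chosen after seeing the data. Some cases are as follows.

- For $\delta=+\infty$, we have $\kappa=1$ without further assumptions, and (5) is Theorem 7 of Pantazis and Chong.
- If the noise has conditional median zero, take $\delta=0$ and $\mathcal V_k=\mathbb R^{n_y}$. The diameter bound is $\tau_k^\star$ and the violation bound is $2\overline\epsilon_N$. No noise law, bound or moment is needed.
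- For standard white Gaussian noise, $\delta=2.33$ gives $\kappa\ge0.99$ at every horizon. A cubic noise set with fixed $\epsilon_v<1$ needs half-width at least $(1-o(1))\sqrt{2\ln m}$.
- In the closed-loop example of Pantazis and Chong, the noise is uniform with half-widths $\nu=(0.1,0.014)$, and $b_{v,k}\approx0.283$. The offsets $(2\kappa-1)\nu_i$ replace this term by at most $0.4(2\kappa-1)$, which is negative for $\kappa<1/2$.

**Corollary 6.** Let Assumption 1 hold and take $\mathcal V_k=\mathbb R^{n_y}$. Suppose that $v(k)$ is independent of $\mathcal F_k$, and that $v_i(k)$ has a law $Q_i$ whose support has endpoints $\pm\nu_i$. Let $z^\circ=(\theta^\circ,\tau^\circ)$ satisfy $R(z^\circ,0)=0$, and fix $\epsilon,\beta\in(0,1)$. There are $\Delta_N\to0$ such that, for large $N$ and $\delta_{k,i}=\Delta_N-\nu_i$, with probability at least $1-\beta$,
$$\mathbb V_{\rm cs}^\delta(D)\le\epsilon,\qquad\sum_kB_k^\delta\le\sum_k\tau_k^\circ+\Omega\Delta_N.$$
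For uniform noise, one can take $\Delta_N=O(1/N)$.

*Proof.* In $z^\circ$, raise each $a^0_{k,i}$ by $\nu_i$ and each $\tau_k$ by $2\sum_i\omega_i\nu_i$. The result is almost surely feasible for (3) with $\xi=0$. Hence $\sum_k\tau^\star_k\le\sum_k\tau_k^\circ+2(T+1)\sum_i\omega_i\nu_i$, which gives the second inequality.

By Lemma 2, we can use a constant $\widehat s_N$, so $\overline\epsilon_N=O(1/N)$. The offsets $\Delta-\nu_i$ have $\kappa>0$ for every $\Delta>0$. We can therefore choose $\Delta_N\to0$ with $\kappa\ge\overline\epsilon_N/\epsilon$ and apply (5). For uniform noise, $\Delta_N=2\max_i\nu_i\,\overline\epsilon_N/\epsilon$ suffices. ∎

By comparison, the bound $\tau_k^\star+b_{v,k}$ is at least $b_{v,k}$ for every $N$.

### 5.2. Two-sided certification when the noise is not fed back

Corollary 6 competes with tubes that contain every state trajectory. To compete with tubes of a given positive risk, we must remove the factor $1/\kappa$.

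**Assumption 3.** The entries $v_i(k)$ are mutually independent, and $v_{0:T}$ is independent of $(x_{0:T},u)$. Each $v_i(k)$ has a known law $Q_i$ whose support has endpoints $\pm\nu_i$, with $0<\nu_i<\infty$. Either all $Q_i$ are uniform, or $\mathcal X$ is bounded. □

The laws $Q_i$ need not be symmetric or have densities. The state may have arbitrary dependence over time.

Fix a margin $\Delta>0$ and a tolerance $\eta\in(0,1)$. We first construct an exit statistic for one coordinate. Its key property is that its second moment is controlled by its mean.

**Lemma 7.** Under Assumption 3, there is $L\ge1$ with the following property. For every $i$ and every nonempty compact interval $J$, there is a bounded function $\chi_{i,J}$, jointly Borel in $J$ and its argument, such that for $\bar y\in C_i\mathcal X$, $v\sim Q_i$ and $q:=\mathbb E\chi_{i,J}(\bar y+v)$:

- (a) $0\le q\le1$ and $\mathbb E\chi_{i,J}(\bar y+v)^2\le Lq$;
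- (b) $q=0$ if $\bar y\in J$;
- (c) $q\ge1-\eta$ if $\operatorname{dist}(\bar y,J)\ge\Delta$.

Here $L=\max_iL_i$, where $L_i$ depends only on $\Delta$, $\eta$, $Q_i$ and $\sup_{x\in\mathcal X}|C_ix|$. For uniform noise, $L_i=\max\{1,2\nu_i/\Delta\}$.

*Proof.* Drop the index $i$ on $\nu_i$ and $L_i$, and put $V:=\nu-v$. Then $V\ge0$, and $0$ lies in its support. In the uniform case let $M:=\infty$. Otherwise let $M_0:=\sup_{x\in\mathcal X}|C_ix|$ and $M:=2M_0+\Delta$.

We construct a bounded function $H$, vanishing on $(-\infty,0]$, such that $q(t):=\mathbb EH(t-V)$ satisfies, for all real $t\le M$,
$$0\le q(t)\le1,\qquad\mathbb EH(t-V)^2\le Lq(t),\qquad q(t)\ge1-\eta\ \text{ if }t\ge\Delta.\tag{6}$$

*Uniform noise.* We use the periodic inversion familiar from uniform deconvolution (Groeneboom and Jongbloed, 2003). Put $\Delta':=\min\{\Delta,2\nu\}$ and $L:=2\nu/\Delta'$. Let $H$ equal $L$ on $\bigcup_{n\ge0}(2n\nu,2n\nu+\Delta']$, and zero elsewhere. Then $H^2=LH$, and $q(t)=\min\{t/\Delta',1\}$ for $t\ge0$. This gives (6).

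*General noise.* Let $\mathcal C$ be the space of continuous functions on $[0,M]$ that vanish at $0$, extended by constants outside this interval. We claim that the operator $\mathcal Kg(t):=\mathbb Eg(t-V)$ has dense range in $\mathcal C$ for the supremum norm.

Otherwise, a nonzero finite signed measure on $(0,M]$ annihilates the range. Let $\mu$ be its image under $t\mapsto M-t$, and let $P_V$ be the law of $V$. Then $\int g(M-t)\,d(\mu*P_V)(t)=0$ for all $g\in\mathcal C$, so $\mu*P_V$ vanishes on $[0,M)$. Titchmarsh's theorem states that the left endpoints of the supports of nonzero compactly supported measures add under convolution (Hörmander, 1990, Theorem 4.3.3). It gives $\min\operatorname{supp}(\mu*P_V)=\min\operatorname{supp}\mu<M$, a contradiction.

Put $\gamma:=\frac\eta6\mathbb P\{V<\Delta/2\}>0$. Choose $g\in\mathcal C$ such that $\mathcal Kg$ is within $\gamma$ of $(1-\frac{2\eta}3)\min\{2t/\Delta,1\}$ on $[0,M]$. Set
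$$H(t):=\tfrac\eta3\mathbf 1_{\{t>0\}}+g(t-\Delta/2),\qquad L:=\max\{1,\|H\|_\infty^2/\gamma\}.$$
For $t\le\Delta/2$, we have $H(t-V)\in\{0,\eta/3\}$, so (6) holds. For $\Delta/2<t\le M$, the first term of $H$ contributes between $2\gamma$ and $\eta/3$ to $q(t)$. Hence $\gamma\le q(t)\le1$, and $q(t)\ge1-\eta$ if $t\ge\Delta$. The second-moment bound follows from $q(t)\ge\gamma$.

*Two sides.* Let $J=[l,r]$. In the general case, first project $l$ and $r$ onto $[-M_0-\Delta,M_0+\Delta]$. This preserves the hypotheses of (b) and (c), and ensures $\bar y-r\le M$ and $l-\bar y\le M$. Let $H^+$ and $H^-$ be the functions constructed for $v$ and $-v$, and use the larger of their constants $L$. Define
$$\chi_{i,J}(y):=H^+(y-r-\nu)+H^-(l-\nu-y).$$
At $y=\bar y+v$, the first term vanishes almost surely unless $\bar y>r$, and the second unless $\bar y<l$. Thus (a)–(c) follow from (6). ∎

The product of the $m$ variables $1-\chi$ has a mean close to the indicator of no exit. However, its second moment can be as large as $(L-1)^m$. We avoid this growth by smoothing the inclusion-exclusion expansion of the product.

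Let $\mathsf e_n$ be the $n$-th elementary symmetric polynomial and put $\lambda:=2\ln(1/\eta)$. For $\chi\in\mathbb R^m$, define
$$W(\chi):=\sum_{n=0}^m(-1)^n\mathsf e_n(\chi)\Pr\{\mathrm{Poisson}(\lambda)>n\},\qquad\sigma^2:=\frac1L\int_0^\lambda e^{(L-2)t}dt.\tag{7}$$
Evaluating $W$ takes $O(m^2)$ operations.

Poisson smoothing is due to Orlitsky et al. (2016). Polyanskiy et al. (2017) apply a version of it to erased binary strings, and obtain their optimal rate through a separate three-lines argument. The proof below replaces that argument by Plancherel's identity. It needs only the moment condition (a), so it covers signed statistics with arbitrary means in $[0,1]$.

**Lemma 8.** Let $\chi_1,\dots,\chi_m$ be independent, with $q_j:=\mathbb E\chi_j\in[0,1]$ and $\mathbb E\chi_j^2\le Lq_j$. Then, for every $m$,
$$\Big|\mathbb EW(\chi)-\prod_j(1-q_j)\Big|\le\eta,\qquad\mathbb EW(\chi)^2\le\sigma^2.$$

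*Proof.* Let $P_\chi(t):=\sum_n\mathsf e_n(\chi)(-t)^n/n!$. Then $W(\chi)=\int_0^\lambda e^{-t}P_\chi(t)\,dt$. For $\operatorname{Re}p>0$,
$$\int_0^\infty e^{-pt}P_\chi(t)\,dt=\frac1p\prod_j\Big(1-\frac{\chi_j}p\Big).\tag{8}$$
On the line $\operatorname{Re}p=L/2$,
$$\mathbb E\Big|1-\frac{\chi_j}p\Big|^2=1+\frac{\mathbb E\chi_j^2-Lq_j}{|p|^2}\le1.$$
Plancherel's identity and independence therefore give
$$\mathbb E\int_0^\infty e^{-Lt}P_\chi(t)^2dt\le\frac1{2\pi}\int_{\mathbb R}\frac{ds}{L^2/4+s^2}=\frac1L.\tag{9}$$
By Cauchy-Schwarz, $W^2\le\int_0^\lambda e^{(L-2)t}dt\cdot\int_0^\infty e^{-Lt}P_\chi^2\,dt$. This proves the second claim.

The deterministic vector $q$ satisfies the hypotheses with $L=1$. Hence (9) also gives $\int_0^\infty e^{-t}P_q^2\,dt\le1$. By independence, $\mathbb EP_\chi=P_q$. Using (8) at $p=1$ and Cauchy-Schwarz,
$$\Big|\prod_j(1-q_j)-\mathbb EW(\chi)\Big|=\Big|\int_\lambda^\infty e^{-t}P_q(t)\,dt\Big|\le e^{-\lambda/2}=\eta.\qquad∎$$

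For a decision $z$ and a finite offset $\delta$, let
$$J_{k,i}:=\{t:|t-c_{k,i}|\le a_{k,i}+\delta_{k,i}-\Delta\}.$$
Set $W(\zeta;z,\delta):=0$ if some $J_{k,i}$ is empty or some $d_k>\tau_k$. Otherwise, let it be (7) evaluated at the $m$ numbers $\chi_{i,J_{k,i}}(y_i(k))$.

Before seeing the data, fix a finite family $\mathcal G$ of *candidates*. A candidate is a Borel map from decisions to pairs $(z,\delta)$ with $\delta$ finite. It may attach an offset to its argument, or ignore the argument and return a point of a parameter grid.

For $I\subsetneq\mathcal N$ with $|I|=s$, and $\beta\in(0,1)$, define
$$r_s:=\sigma\sqrt{\frac2{N-s}\ln\frac{2N\binom Ns|\mathcal G|}{\beta}},\qquad\gamma_s:=\frac{r_s}{\sigma^2},$$
$$\widehat\epsilon_I(z,\delta):=1+2\eta+r_s-\frac1{(N-s)\gamma_s}\sum_{j\notin I}\Psi\big(\gamma_sW(\zeta^{(j)};z,\delta)\big).$$
Here $\Psi(t):=\operatorname{sign}(t)\ln(1+|t|+t^2/2)$ is the influence function of Catoni (2012).

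**Theorem 9.** Let Assumptions 1 and 3 hold. With probability at least $1-\beta$, for every $I\subsetneq\mathcal N$ and every pair $(z,\delta)$ that a candidate produces from $z_I$,
$$R(z,\delta)\ \le\ \widehat\epsilon_I(z,\delta)\ \le\ R(z,\delta-\Delta)+3\eta+2r_{|I|}.\tag{10}$$
In particular, take $\mathcal V_k=\mathbb R^{n_y}$, a reconstructing set $I\ne\mathcal N$, and a candidate that attaches the offset $\delta$. On the same event, $\mathbb V_{\rm cs}^\delta(D)\le\widehat\epsilon_I(z_N,\delta)$.

*Proof.* Fix $(z,\delta)$ and condition on $(x_{0:T},u)$. Let $\Pi:=0$ if $W$ was set to zero. Otherwise let $\Pi:=\prod_{k,i}(1-q_{k,i})$, with $q_{k,i}$ as in Lemma 7. That lemma shows that:

- $\Pi\in[0,1]$;
- $\Pi=1$ outside the event defining $R(z,\delta-\Delta)$;
- $\Pi\le\eta$ on the event defining $R(z,\delta)$.

By Assumption 3, Lemma 8 applies conditionally. Taking expectations gives $\mathbb EW^2\le\sigma^2$ and
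$$R(z,\delta)-2\eta\le1-\mathbb EW\le R(z,\delta-\Delta)+\eta.\tag{11}$$

Now fix $I$ and a candidate, and condition on the samples in $I$. The pair $(z,\delta)$ is then fixed, and the remaining $n=N-s$ values $W_j$ are i.i.d. Since $e^{\pm\Psi(t)}\le1\pm t+t^2/2$,
$$\mathbb E\exp\Big(\pm\sum_{j\notin I}\Psi(\gamma_sW_j)\Big)\le\exp\big(\pm n\gamma_s\mathbb EW+n\gamma_s^2\sigma^2/2\big).$$
By Markov's inequality, $\frac1{n\gamma_s}\sum_{j\notin I}\Psi(\gamma_sW_j)$ differs from $\mathbb EW$ by more than $r_s$ with probability at most
$$2e^{-nr_s^2/(2\sigma^2)}=\frac{\beta}{N\binom Ns|\mathcal G|}.$$
These probabilities sum to $\beta$ over all $I$ and all candidates. Together with (11), this proves (10).

Finally, if $\mathcal V_k=\mathbb R^{n_y}$, then $\widehat{\mathcal X}^\delta_k=\mathcal B^\delta_k$. Proposition 1 then gives $\mathbb V^\delta_{\rm cs}(D)\le R(z_N,\delta)$. ∎

Given a target $\epsilon$, one can select the candidate with the smallest total diameter bound $\sum_k(\tau_k+2\sum_i\omega_i\delta_{k,i})$ among those with $\widehat\epsilon_I\le\epsilon$. By (10), the selected tube is valid. Now consider any tube of true risk at most $\epsilon-3\eta-2r_s$ whose enlargement by $\Delta$ is a candidate. The selected bound exceeds the bound of that tube by at most $\Omega\Delta$.

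The slack in (10) is at most $5\eta$ once
$$N-s\ge\frac{2\sigma^2}{\eta^2}\Big((s+1)\ln N+\ln\frac{2|\mathcal G|}\beta\Big).\tag{12}$$
With observed states, the same union bound would give (12) with a constant in place of $\sigma^2$. Thus $\sigma^2$ is the overhead for not observing the states, and it depends on neither $T$ nor the number of sensors.

For uniform noise with $\nu:=\max_i\nu_i$, and for fixed $s$, $|\mathcal G|$ and $\beta$, condition (12) holds with
$$N=\eta^{-2\max\{1,\ 2\nu/\Delta-1\}+o(1)}\qquad(\eta\to0).\tag{13}$$

## 6. Limits of Certification

In this section the state is scalar and $C=1$. The noise is i.i.d. with a known density $\varphi$, and is independent of $(x(0),w)$. Write
$$\mathsf p(\Delta):=\mathbb P\{\max_k|x(k)|>\Delta\}.$$

Two systems $A$ and $B$ of the form (1) are *indistinguishable* if they use the same feedback policy and have the same law of $\zeta$. Suppose a rule bounds $\mathsf p(\Delta)$ from above with confidence $1-\beta$ on $B$. On $A$, it then returns at least $\mathsf p_B(\Delta)$ with probability at least $1-\beta$, whatever the sample size.

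**Theorem 10.**

(i) Let $\varphi$ be even, positive on $(-\nu,\nu)$ and zero elsewhere. Let $0<\Delta<2\nu$ and $\kappa:=\mathbb P\{v(0)\ge\nu-\Delta\}$. For every $K<1/\kappa$, there are a horizon, a level $\alpha>0$ and indistinguishable systems with $\mathsf p_A(0)=\alpha$ and $\mathsf p_B(\Delta)\ge K\alpha$.

(ii) Let $\varphi$ be standard Gaussian and let $r,\alpha\in(0,1)$. For all large $T$, there are indistinguishable systems with $\mathsf p_A(0)\le\alpha$ and $\mathsf p_B(\sqrt{2r\ln T})\ge1-\alpha$.

*Proof.* Let $(X_k)$ be a $\{0,h\}$-valued process independent of the noise. System $A$ has $x(0)=X_0$ and $x(k+1)=w(k):=X_{k+1}$. Put
$$\pi_k(y_{0:k-1}):=\mathbb P_A\{x(k)=h\mid y_{0:k-1}\},$$
and use the policy $u(k)=\pi_{k+1}(y_{0:k})$. System $B$ has the same initial law and the dynamics $x(k+1)=h\mathbf 1_{\{w(k)<u(k)\}}$, where the $w(k)$ are uniform on $[0,1]$ and independent of each other and of $x(0)$.

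In both systems, the conditional density of $y(k)$ given $y_{0:k-1}$ is $(1-\pi_k)\varphi(\cdot)+\pi_k\varphi(\cdot-h)$. They are therefore indistinguishable. In $B$, the output equals the noise for as long as the state stays at zero. Hence
$$\mathbb P_B\{x_{0:T}=0\}=\mathbb E\prod_{k=0}^T\big(1-\pi_k(v_{0:k-1})\big).\tag{14}$$
Write $\ell:=\varphi(\cdot-h)/\varphi$ where $\varphi>0$.

(i) Take $h\in(\Delta,2\nu)$ and $X_k\equiv X_0$, with $\mathbb P\{X_0=h\}=\alpha$. Bayes' rule gives
$$\pi_k(v_{0:k-1})=\frac{\alpha\Lambda_k}{1-\alpha+\alpha\Lambda_k},\qquad\Lambda_k:=\prod_{j<k}\ell(v(j)).$$
We have $\mathbb E\ell(v(j))=1-\kappa_h$, where $\kappa_h:=\mathbb P\{v(0)\ge\nu-h\}$. By (14) and Fatou's lemma,
$$\liminf_{\alpha\downarrow0}\frac{\mathsf p_B(\Delta)}\alpha\ge\sum_{k=0}^T\mathbb E\Lambda_k=\sum_{k=0}^T(1-\kappa_h)^k.$$
The right side exceeds $K$ when $h$ is close to $\Delta$ and $T$ is large.

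(ii) Here $m=T+1$. Put $h:=\sqrt{2r\ln m}$ and $K:=4\alpha^{-2}\ln(2/\alpha)$, and assume $m\ge2K$. With probability $1-\alpha$, let $X\equiv0$. Otherwise, let the $X_k$ independently equal $h$ with probability $K/m$. Then
$$\pi_k(v_{0:k-1})=\frac Km\cdot\frac{\alpha\Lambda_k}{1-\alpha+\alpha\Lambda_k},\qquad\Lambda_k:=\prod_{j<k}(1+Z_j),$$
where $Z_j:=\frac Km(\ell(v(j))-1)\ge-\frac12$ has mean zero.

Choose $\gamma\in(0,1]$ with $r(1+\gamma)<1$. Since $\mathbb E\ell^{1+\gamma}=m^{r\gamma(1+\gamma)}$,
$$0\le\mathbb E\frac1{1+Z_j}-1=\mathbb E\frac{Z_j^2}{1+Z_j}\le2\mathbb E|Z_j|^{1+\gamma}\le4\Big(\frac Km\Big)^{1+\gamma}m^{r\gamma(1+\gamma)}=o(1/m).$$
Thus $1/\Lambda_k$ is a submartingale, and $\mathbb E\Lambda_T^{-1}\le2$ for large $T$. By Doob's inequality, $\min_k\Lambda_k\ge\alpha/4$ with probability at least $1-\alpha/2$. On that event, every $\pi_k$ is at least $K\alpha^2/(4m)$. So (14) is at most $\alpha/2+e^{-K\alpha^2/4}=\alpha$. ∎

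In case (i), the output tube $[-\nu,\nu]$ has risk at most $\alpha$. Proposition 4 with $\delta=\Delta-\nu$ gives $\mathsf p(\Delta)\le\alpha/\kappa$. No method can therefore improve the factor $1/\kappa$ uniformly over systems and horizons.

In case (ii), an output tube of radius $(1+o(1))\sqrt{2\ln T}$ has risk at most $\alpha+o(1)$. Proposition 4 with $\delta=(\ln T)^{1/4}$ certifies a state tube with the same asymptotic radius and risk bound. Adding a noise set doubles this radius, while Theorem 10 excludes any smaller leading constant.

We finally consider systems without feedback. Call a rule *$(\Delta,\eta)$-accurate with $N$ samples* if, for every horizon and every state law on $[0,2\Delta]^{T+1}$, its output satisfies
$$\mathsf p(\Delta)\le\widehat\epsilon\le\mathsf p(0)+\eta$$
with probability at least $3/4$. For every bounded noise law, Theorem 9 provides such a rule. Take $I=\emptyset$, tolerance $\eta/5$, and the single candidate $(z,\delta)=(0,\Delta)$.

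**Proposition 11.**

(i) For uniform noise on $[-\nu,\nu]$ and $\Delta<\nu$, every $(\Delta,\eta)$-accurate rule needs $N\ge\eta^{-2(2\nu/\Delta-1)+o(1)}$ as $\eta\to0$. This matches (13).

(ii) If $\varphi>0$ everywhere and $\eta<1$, no $(\Delta,\eta)$-accurate rule exists for any $N$.

*Proof.* (i) We use Theorem 1 of Polyanskiy et al. (2017). Suppose the bits of a random binary vector are erased independently with probability $\varepsilon>1/2$. Then estimating the probability of the zero vector with root mean square error $t<1/e$, in every dimension, takes at least $c\,(e\,t\ln(1/t))^{-2\varepsilon/(1-\varepsilon)}$ samples, where $c>0$ is universal.

Take $\Delta<h<\min\{\nu,2\Delta\}$ and any state law on $\{0,h\}^{T+1}$. Then $\mathsf p(\Delta)=\mathsf p(0)=1-\mathbb P\{x_{0:T}=0\}$. Each output reveals its state with probability $h/(2\nu)$. Otherwise, it is uniform on $[h-\nu,\nu]$ for either state value. The outputs can thus be simulated from erased bits with $\varepsilon=1-h/(2\nu)$.

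The median of $O(\ln(1/\eta))$ independent runs of an accurate rule, clipped to $[0,1]$, has mean square error at most $2\eta^2$. Since $\varepsilon/(1-\varepsilon)=2\nu/h-1$, the cited bound gives $N\ge\eta^{-2(2\nu/h-1)+o(1)}$. Let $h\downarrow\Delta$.

(ii) Compare the zero trajectory with one that equals $h=2\Delta$ at a single uniformly random time and zero otherwise. The likelihood ratio of the outputs is $\frac1{T+1}\sum_k\ell(y(k))$. Under the first law, it tends to $1$ in $L^1$ by the law of large numbers. For fixed $N$, the total variation distance between the two laws of $D_N$ therefore tends to zero as $T\to\infty$. An accurate rule returns at most $\eta$ in the first case and at least $1$ in the second, each with probability at least $3/4$. This is a contradiction. ∎

## 7. Concluding Remarks

A learned output tube need not be enlarged by a noise set to certify the state. Under output feedback, tightening it costs the factor $1/\kappa$, which is unavoidable in the worst case. For bounded noise outside the loop, the factor can be removed at a horizon-free overhead.

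These gains use information on how the noise relates to the state, through (4) or Assumption 3. For non-uniform noise, Theorem 9 requires a bounded state domain, and we have not determined the size of its constant $L$. Explicit constants for other noise laws and rank-deficient sensing remain open.
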